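\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{Th}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{center}
{\large\scshape A short proof of asymptotic normality for kernel density\\
estimators of stationary random fields}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
El Machkouri proved that the kernel density estimator of a random field
$X_j=g(\varepsilon_{j-s};\,s\in\Z^d)$ with i.i.d.\ innovations is asymptotically normal,
on arbitrary observation regions and with the same bandwidths as for independent data.
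We give a short proof, in which one covariance inequality reduces the problem to the
independent case. It uses no $m$-dependent approximation, no blocking and no Gaussian
replacement. It also lowers the exponent in the dependence condition from $5d/2$ to $2d$.
As complements, we recover and improve the accompanying Berry--Esseen and
$\mathbb{L}^1$ bounds.
\end{abstract}

\section{Introduction and main results}

Consider a stationary real random field $(X_j)_{j\in\Z^d}$, $d\geq1$, with marginal density
$f$, observed on a finite set $\Lambda_n\subset\Z^d$ of cardinality $|\Lambda_n|$. Given a
kernel $K$ and a bandwidth $b_n>0$, the estimator of Rosenblatt \cite{Ros} and Parzen
\cite{Par} is
\[
f_n(x)=\frac{1}{|\Lambda_n|b_n}\sum_{j\in\Lambda_n}K\Big(\frac{x-X_j}{b_n}\Big),\qquad x\in\R.
\]
For independent data, it is asymptotically normal whenever $b_n\to0$ and
$|\Lambda_n|b_n\to\infty$. Wu and Mielniczuk \cite{WM} showed that these bandwidth
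conditions also suffice for causal linear sequences. In higher dimensions, strongly mixing
fields were treated by Tran \cite{Tran} and El Machkouri \cite{EM11}, and linear fields by
Hallin, Lu and Tran \cite{HLT} and by Wang and Woodroofe \cite{WW}.

El Machkouri \cite{EM} obtained the result, with no further condition on $b_n$ or on the
shape of $\Lambda_n$, for square integrable fields of the form
\begin{equation}\label{model}
X_j=g(\varepsilon_{j-s};\,s\in\Z^d),\qquad j\in\Z^d,
\end{equation}
where $g$ is measurable and the innovations $\varepsilon_s$ are i.i.d. The proof there rests
on five lemmas. The summands are replaced by $m_n$-dependent ones, for a carefully chosen
$m_n\to\infty$. The error is controlled by a moment inequality, and variance and covariance
estimates are transferred to the new field. Lindeberg's replacement method is then carried out
in lexicographic order. The later proof in \cite{WW}, for causal linear fields, also starts
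from an $m_n$-dependent approximation and continues with blocking. We show here that one can
work directly with the original field and with any ordering of the sites.

We assume \eqref{model} and $\E X_0^2<\infty$ throughout. Let $(\varepsilon_s')_{s\in\Z^d}$ be
an independent copy of the innovations. If $F$ is a function of the innovations and
$Q\subset\Z^d$, write $F^Q$ for the variable obtained by substituting $\varepsilon_s'$ for
$\varepsilon_s$ at every $s\in Q$, and put $D_sF=F-F^{\{s\}}$. The physical dependence
coefficients of Wu \cite{Wu} are $\delta_j=\|D_0X_j\|_2$. By stationarity,
$\|D_sX_j\|_2=\delta_{j-s}$. For example, the linear field $X_j=\sum_sa_s\varepsilon_{j-s}$ has
$\delta_j=|a_j|\,\|\varepsilon_0-\varepsilon_0'\|_2$; see \cite{EVW} for nonlinear examples.
Let $|j|$ denote the maximum norm on $\Z^d$. Our hypotheses are as follows.
\begin{itemize}
\item[\textbf{(H1)}] $b_n\to0$ and $|\Lambda_n|b_n\to\infty$.
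\item[\textbf{(H2)}] $K$ is Lipschitz and integrable, with $\int_\R K(u)\,du=1$.
\item[\textbf{(H3)}] $\sum_{j\in\Z^d}|j|^{2d}\delta_j<\infty$.
\item[\textbf{(H4)}] $f$ is bounded and continuous.
\item[\textbf{(H5)}] The pairs $(X_0,X_j)$, $j\neq0$, have densities bounded by a common constant.
\end{itemize}

\begin{Th}\label{clt}
Under \textup{(H1)--(H5)}, for any distinct real numbers $x_1,\dots,x_k$, the vector
\[
\sqrt{|\Lambda_n|b_n}\,\big(f_n(x_l)-\E f_n(x_l)\big)_{1\leq l\leq k}
\]
converges in law to a centered Gaussian vector whose coordinates are independent, with
variances $f(x_l)\int_\R K^2(u)\,du$.
\end{Th}

\begin{remark}
This contains the main result of \cite{EM} (Theorem 2 there), which requires in addition that
$f$ be positive and that $\sum_j|j|^{5d/2}\delta_j<\infty$. We do not claim that $2d$ is the
best exponent. For causal linear fields, slower decay is allowed in \cite{WW}, at the price of
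further conditions on the bandwidth and the innovations.
\end{remark}

The proof of Theorem \ref{clt} needs a single lemma, a covariance form of the Efron--Stein
inequality \cite{ES}. For complex variables we set $\Cov(F,G)=\E(FG)-\E F\,\E G$.

\begin{lemma}\label{cov}
If $F$ and $G$ are square integrable complex functions of the innovations, then
\[
|\Cov(F,G)|\leq\sum_{s\in\Z^d}\|D_sF\|_2\,\|D_sG\|_2 .
\]
\end{lemma}

\begin{remark}
The tools we use are known. The argument for Lemma \ref{cov}, which we include, is the
projection argument of \cite{Wu} and \cite[proof of Proposition 2]{EVW}; see also
\cite[Lemma 3]{GO}. Comparing a characteristic function with the product of the marginal ones
is the method of Newman \cite{New}; see \cite{BS} for its development for associated and
related fields. The closest precedent for our proof is the work of Bardet, Doukhan, Lang and
Ragache \cite[Lemma 3 and Proposition 4.2]{BDLR}, who treat kernel estimators for $d=1$
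through covariances of complex exponentials. For noncausal sequences, their result requires
$b_n$ to decay at a polynomial rate. Handling nearby sites by (H5) and distant sites by weak
dependence is also standard \cite{CD,EM}.

Our contribution is to apply Lemma \ref{cov} to the exponentials themselves. The resulting
bound \eqref{key} does not grow with the number of sites in the exponential. This is why
neither an approximating field nor an extra bandwidth condition is needed.
\end{remark}

The other two theorems of \cite{EM} have short proofs as well. They play no part in the proof
of Theorem \ref{clt}. Let $\Phi$ be the standard normal distribution function and, when
$f(x)>0$, put
\[
\Delta_n(x)=\sup_{y\in\R}\left|\P\left(\frac{\sqrt{|\Lambda_n|b_n}\,(f_n(x)-\E f_n(x))}
{\big(f(x)\int_\R K^2(u)\,du\big)^{1/2}}\leq y\right)-\Phi(y)\right|.
\]

\begin{Th}\label{be}
Assume \textup{(H1)}, \textup{(H2)} and \textup{(H5)}. Suppose that $f$ is Lipschitz, $f(x)>0$,
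$\int_\R|u|K^2(u)\,du<\infty$ and $\sum_j|j|^{\alpha d}\delta_j<\infty$ for some $\alpha>2$.
Then, with a constant $\kappa$ independent of $n$,
\[
\Delta_n(x)\leq\kappa\Big(b_n^{\gamma}\log(2+|\Lambda_n|b_n)+(|\Lambda_n|b_n)^{-1/2}\Big),
\qquad
\gamma=1-\frac{5}{2(\alpha+1)}-\frac{3}{2(\alpha+1)^2}>0 .
\]
\end{Th}

\begin{remark}
Theorem 3 of \cite{EM} assumes $\sum_j|j|^{\alpha d}\|D_0X_j\|_p<\infty$ with $p\geq2$ and
$\alpha>1$. Its proof uses the regularity conditions above and takes
$b_n=|\Lambda_n|^{2/\tau-1}$ with $2<\tau\leq3$. The conclusion can be written
\[
\Delta_n(x)\leq\kappa\, b_n^{\gamma_0},\qquad
\gamma_0=\frac{\alpha-1-\frac32(\tau-1)}{\alpha-1+(\tau-1)(1+1/p)} .
\]
This is trivial unless $\gamma_0>0$, in which case $\alpha>5/2$ and
$\gamma_0<1-\frac{5}{2\alpha}<\gamma$. Since $(|\Lambda_n|b_n)^{-1/2}\leq b_n$ for this
bandwidth, Theorem \ref{be} gives a better rate.
\end{remark}

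\begin{Th}\label{l1}
Assume \textup{(H1)--(H3)}. Suppose that $f$ is Lipschitz and $\int_\R u^2|K(u)|\,du<\infty$.
Then, with a constant $\kappa$ independent of $n$,
\[
\E\int_\R|f_n(x)-f(x)|\,dx\leq\kappa\Big(b_n^{2/3}+(|\Lambda_n|b_n)^{-2/5}\Big).
\]
\end{Th}

\begin{remark}
Theorem 1 of \cite{EM} has $1/3$ in place of $2/5$. The choice $b_n=|\Lambda_n|^{-3/8}$ gives
the rate $|\Lambda_n|^{-1/4}$, against $|\Lambda_n|^{-2/9}$ there. Neither statement assumes
(H5). The proof in \cite{EM} nevertheless appeals to it, through Lemma 3 of that paper; the
proof below does not.
\end{remark}

\section{Proofs}

We abbreviate $N=|\Lambda_n|$ and $b=b_n$. The constants $\kappa$ may change from line to line.
They never depend on $n$, on sites or sets of sites, or on the parameters $t,m,h,R$ used
below. Lemmas are proved in the appendix. Note that an integrable Lipschitz function, such as
$K$, is bounded and tends to zero at infinity.

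\subsection{Proof of Theorem \ref{clt}}

Fix real numbers $\lambda_1,\dots,\lambda_k$ and set
\[
Y_j=\frac1{\sqrt{Nb}}\sum_{l=1}^k\lambda_lK\Big(\frac{x_l-X_j}{b}\Big),\qquad
S_n=\sum_{j\in\Lambda_n}(Y_j-\E Y_j),\qquad
\sigma^2=\sum_{l=1}^k\lambda_l^2f(x_l)\int_\R K^2 .
\]
By L\'evy's continuity theorem, it is enough to show that
$\E e^{\ii tS_n}\to e^{-\sigma^2t^2/2}$ for $t\in\R$.

\medskip\noindent
\emph{Step 1: the independent case.} By (H2), (H4), (H5) and a change of variables,
\begin{equation}\label{mom}
|Y_0|\leq\frac{\kappa}{\sqrt{Nb}},\qquad
(\E|Y_0|)^2\leq\frac{\kappa b}{N},\qquad
\E|Y_0Y_j|\leq\frac{\kappa b}{N}\quad(j\neq0).
\end{equation}
By dominated convergence,
\[
N\,\E Y_0^2=\sum_{l,l'}\lambda_l\lambda_{l'}\int_\R K(u)\,
K\Big(u+\frac{x_{l'}-x_l}{b}\Big)f(x_l-bu)\,du\longrightarrow\sigma^2 .
\]
Hence $\sigma_n^2:=N\Var Y_0\to\sigma^2$. Taylor's formula and the first bound in \eqref{mom} give
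\begin{equation}\label{psi}
\psi(t):=\E e^{\ii t(Y_0-\E Y_0)}
=1-\frac{\sigma_n^2t^2}{2N}\Big(1+O\Big(\frac{|t|}{\sqrt{Nb}}\Big)\Big),
\end{equation}
so $\psi(t)^N\to e^{-\sigma^2t^2/2}$. It remains to compare $\E e^{\ii tS_n}$ with $\psi(t)^N$.

\medskip\noindent
\emph{Step 2: removing one site.} We have $\|D_sY_j\|_2\leq2\|Y_0\|_2\leq\kappa N^{-1/2}$.
Since $K$ is Lipschitz, we also have $\|D_sY_j\|_2\leq\kappa N^{-1/2}b^{-3/2}\delta_{j-s}$. Thus
\begin{equation}\label{theta}
\|D_sY_j\|_2\leq\kappa N^{-1/2}\theta_{j-s},\qquad\text{where }\ \theta_s=\min(1,b^{-3/2}\delta_s).
\end{equation}
For finite $A\subset\Z^d$, put $U_A=\exp(\ii t\sum_{j\in A}Y_j)$, and write $U_j=U_{\{j\}}$.
Suppose that $0\notin A$, take a real number $m\geq1$, and let $B=\{j\in A:|j|>2m\}$. Since
$|U_0-\E U_0|\leq|t|(|Y_0|+\E|Y_0|)$ and $|U_A-U_B|\leq|t|\sum_{j\in A\setminus B}|Y_j|$,
the bounds \eqref{mom} yield
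\[
|\Cov(U_0,U_A-U_B)|\leq t^2\sum_{0<|j|\leq2m}\big(\E|Y_0Y_j|+(\E|Y_0|)^2\big)
\leq\frac{\kappa t^2}{N}\,m^db .
\]
Since $|D_sU_B|\leq|t|\sum_{j\in B}|D_sY_j|$, and likewise for $U_0$, Lemma \ref{cov} and
\eqref{theta} yield
\[
|\Cov(U_0,U_B)|\leq\frac{\kappa t^2}{N}\sum_{|j|>2m}\sum_{s}\theta_{-s}\theta_{j-s}.
\]
In each term of the last sum, $|s|>m$ or $|j-s|>m$. Adding the two estimates, we therefore get
\begin{equation}\label{key}
|\Cov(U_0,U_A)|\leq\frac{\kappa t^2}{N}\,e_n(m),\qquad\text{where }\
e_n(m)=m^db+\Big(\sum_s\theta_s\Big)\Big(\sum_{|s|>m}\theta_s\Big).
\end{equation}

\medskip\noindent
\emph{Step 3: summing over the sites.} List the points of $\Lambda_n$ as $j_1,\dots,j_N$, in any
order. We have the telescoping identity
\[
\E U_{\Lambda_n}-(\E U_0)^N=\sum_{l=1}^N(\E U_0)^{N-l}\Cov\big(U_{j_l},U_{\{j_1,\dots,j_{l-1}\}}\big).
\]
By stationarity, \eqref{key} applies to each of these covariances. Centering the $Y_j$
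multiplies the left side by a number of modulus one, so
\begin{equation}\label{cf}
\big|\E e^{\ii tS_n}-\psi(t)^N\big|
\leq\frac{\kappa t^2}{N}\,e_n(m)\sum_{l=0}^{N-1}|\psi(t)|^l\leq\kappa t^2e_n(m).
\end{equation}
Let $r(m)=\sum_{|s|>m}|s|^{2d}\delta_s$, which tends to zero as $m\to\infty$ by (H3). For every $m$,
\[
\sum_{|s|>m}\theta_s\leq b^{-3/2}m^{-2d}\,r(m).
\]
Using this with $m^d=b^{-1/2}$, and $\theta_s\leq1$ at the remaining sites, we find
$\sum_s\theta_s\leq\kappa b^{-1/2}$. Consequently, for every $m\geq1$,
\[
e_n(m)\leq m^db+\frac{\kappa\, r(m)}{(m^db)^2}.
\]
Given $\eta>0$, take $m=(\eta/b)^{1/d}$, which tends to infinity with $n$. The upper limit of
the left side of \eqref{cf} is then at most $\kappa t^2\eta$. Since $\eta$ is arbitrary, the
theorem follows. \qed

\subsection{Proof of Theorem \ref{be}}

We keep the notation above, with $k=1$, $\lambda_1=1$ and $x_1=x$, and we may assume that $n$ is
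large. The idea is to retain the geometric sum in \eqref{cf}. This is a Fourier version of the
familiar smoothing by independent summands (compare \cite{Rio}).

We now have $\sum_{|s|>m}\theta_s\leq\kappa b^{-3/2}m^{-\alpha d}$. Let $\beta=3/(2\alpha+2)$.
Splitting at $m^d=b^{-\beta}$ as before gives $\sum_s\theta_s\leq\kappa b^{-\beta}$. Since
$(\alpha+1)(1-\gamma)=\beta+5/2$, the choice $m^d=b^{\gamma-1}$ leads to
\[
e_n(m)\leq m^db+\kappa b^{-\beta-3/2}m^{-\alpha d}\leq\kappa b^\gamma .
\]
Moreover $|\sigma_n^2-\sigma^2|\leq\kappa b$, because $f$ is Lipschitz and
$\int|u|K^2(u)\,du<\infty$. Here $\sigma>0$.

Put $a=\sigma_n^2t^2/(2N)$ and $T=c\sqrt{Nb}$. By \eqref{psi}, if the constant $c>0$ is small
enough, then for $|t|\leq T$ we have
\[
a\leq1,\qquad|\psi(t)|\leq1-a/2,\qquad|\psi(t)-e^{-a}|\leq\kappa a|t|/\sqrt{Nb}.
\]
The geometric sum in \eqref{cf} is then at most $\min(N,2/a)$, and
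$|\psi(t)^N-e^{-Na}|\leq Ne^{-(N-1)a/2}|\psi(t)-e^{-a}|$. Therefore
\begin{equation}\label{cf2}
\big|\E e^{\ii tS_n}-e^{-\sigma_n^2t^2/2}\big|
\leq\kappa b^\gamma\min(t^2,1)+\frac{\kappa|t|^3}{\sqrt{Nb}}\,e^{-\sigma_n^2t^2/8},
\qquad|t|\leq T.
\end{equation}
Esseen's smoothing inequality \cite[Section XVI.3]{Fel} states that, for any centered variable
$S$ and any $v,T>0$,
\[
\sup_y|\P(S\leq y)-\Phi(y/v)|\leq\frac1\pi\int_{-T}^T
\big|\E e^{\ii tS}-e^{-v^2t^2/2}\big|\,\frac{dt}{|t|}+\frac{4}{vT}.
\]
For $S=S_n$ and $v=\sigma_n$, \eqref{cf2} bounds the right side by
$\kappa\big(b^\gamma\log(2+Nb)+(Nb)^{-1/2}\big)$. Finally,
$\sup_y|\Phi(y/\sigma_n)-\Phi(y/\sigma)|\leq\kappa|\sigma_n-\sigma|\leq\kappa b^\gamma$. \qed

\subsection{Proof of Theorem \ref{l1}}

In the absence of (H5), we use the usual coupling for fields of the form \eqref{model}.

\begin{lemma}\label{coupling}
Under \textup{(H3)}, for each $j\neq0$ there is a difference $W_j$ of two independent variables
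with density $f$ such that $\|X_0-X_j-W_j\|_2\leq\kappa|j|^{-2d}$.
\end{lemma}

Let $L(u)=\int_\R K(v)K(v+u)\,dv$ and $w(u)=1/(1+|u|)$. Both functions are Lipschitz. Also
$|L|\leq\kappa w^2$, because $L$ is bounded and $u^2\leq2v^2+2(v+u)^2$ gives
$u^2|L(u)|\leq4\|K\|_\infty\int v^2|K(v)|\,dv$. Define
\[
c_j=\frac1b\int_\R\Cov\Big(K\Big(\frac{x-X_0}{b}\Big),K\Big(\frac{x-X_j}{b}\Big)\Big)\,dx .
\]
Then $0\leq c_0\leq L(0)$. For $j\neq0$, Fubini's theorem gives
$c_j=\E L((X_0-X_j)/b)-\E L(W_j/b)$, and we bound this in two ways.

First, $|c_j|\leq\kappa|j|^{-2d}/b$, since $L$ is Lipschitz. Second, for $h\geq b$ we have
$|L(u/b)|\leq\kappa w(u/h)^2$. As $w$ is Lipschitz and $W_j$ has a density bounded by
$\|f\|_\infty$, it follows that
\[
|c_j|\leq\kappa\Big(\E\big[w(W_j/h)^2\big]+h^{-2}\|X_0-X_j-W_j\|_2^2\Big)
\leq\kappa\big(h+h^{-2}|j|^{-4d}\big).
\]
Taking $h=b+|j|^{-4d/3}$ gives $|c_j|\leq\kappa(b+|j|^{-4d/3})$. We use the first bound when
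$|j|^d>1/b$ and the second otherwise, and obtain $\sum_j|c_j|\leq\kappa$. Hence
\begin{equation}\label{var}
\int_\R\Var f_n(x)\,dx\leq\frac1{Nb}\sum_j|c_j|\leq\frac{\kappa}{Nb}.
\end{equation}

We finish by truncating the integral, as in \cite{EM}. Since $f$ is Lipschitz,
$|\E f_n-f|\leq\kappa b$. Furthermore,
\[
\int_\R x^2\big(\E|f_n(x)|+f(x)\big)\,dx\leq\int_\R|K(u)|\,\E(X_0+bu)^2\,du+\E X_0^2\leq\kappa .
\]
Let $R>0$. Apply the last bound on $\{|x|>R\}$. On $[-R,R]$, apply the bias bound, and
\eqref{var} with the Cauchy--Schwarz inequality. This gives
\[
\E\int_\R|f_n(x)-f(x)|\,dx\leq\kappa\Big(R^{-2}+Rb+\sqrt{R/(Nb)}\Big).
\]
Choose $R$ so that $R^{-2}=b^{2/3}+(Nb)^{-2/5}$. Then $R\leq b^{-1/3}$ and $R\leq(Nb)^{1/5}$, so
each of the three terms is at most $R^{-2}$. \qed

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{cov}]
Enumerate $\Z^d$ as $s_1,s_2,\dots$ and let $\F_l=\sigma(\varepsilon_{s_1},\dots,\varepsilon_{s_l})$,
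with $\F_0$ trivial. Put $P_lF=\E(F|\F_l)-\E(F|\F_{l-1})$. Then $F-\E F=\sum_lP_lF$ in
$\mathbb{L}^2$, and likewise for $G$. Martingale differences are orthogonal, so
$\Cov(F,G)=\sum_l\E(P_lF\,P_lG)$. By independence, $\E(F^{\{s_l\}}|\F_l)=\E(F|\F_{l-1})$. Thus
$P_lF=\E(D_{s_l}F|\F_l)$ and $\|P_lF\|_2\leq\|D_{s_l}F\|_2$. The same holds for $G$, and we apply
the Cauchy--Schwarz inequality to each term.
\end{proof}

\begin{proof}[Proof of Lemma \ref{coupling}]
For every square integrable $F$ and every $Q\subset\Z^d$,
\[
\|F-F^Q\|_2\leq\sum_{s\in Q}\|D_sF\|_2 .
\]
For finite $Q$, this follows by substituting one innovation at a time. For infinite $Q$, take
finite sets $Q_l\uparrow Q$ and note that $F^{Q_l}\to F^Q$ in $\mathbb{L}^2$. This convergence is
clear when $F$ depends on finitely many innovations. It extends to all $F$ by density, since the
substitutions are linear isometries.

Now let $Q=\{s:|s|<|j|/2\}$. The variable $X_0^{Q^c}$ is a function of $(\varepsilon_s)_{s\in Q}$
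and $(\varepsilon_s')_{s\notin Q}$, while $X_j^Q$ is a function of $(\varepsilon_s')_{s\in Q}$ and
$(\varepsilon_s)_{s\notin Q}$. They are therefore independent, and each has density $f$. With
$W_j=X_0^{Q^c}-X_j^Q$, we get
\[
\|X_0-X_j-W_j\|_2\leq\sum_{s\notin Q}\delta_{-s}+\sum_{s\in Q}\delta_{j-s}
\leq2\sum_{|s|\geq|j|/2}\delta_s\leq\kappa|j|^{-2d}.\qedhere
\]
\end{proof}

\end{document}
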